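\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\def\set#1{\{#1\}}
\def\tuple#1{\langle#1\rangle}
\def\PEC{{\mathcal P}{\mathcal E}}
\def\SEC{{\mathcal S}{\mathcal E}}
\def\BEC{{\mathcal B}{\mathcal E}}
\def\HC{{\mathcal H}}
\def\XC{{\mathcal X}}
\def\AC{{\mathcal A}}
\def\FC{{\mathcal F}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newenvironment{proof}{\par\vspace*{0.5ex}\noindent\rm {\em Proof.} }%
         {{\hfill\tiny$\Box$}\par\vspace*{1ex}}

\begin{document}
\title{On the Optimal Length of Encodings of Preferred Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Argument System with $n$ labelled arguments and no self-attacks is specified by the $n(n-1)$
bits of its attack relationship, and these bits also specify its preferred extensions. Different
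systems can, however, have the same extensions. In this article we ask how many bits can be saved
by recording only the extensions, when no limit is placed on the time spent encoding or decoding.
We prove that the worst-case saving is $\Theta(\log^2 n)$ bits: the number of distinct sets of
preferred extensions on $n$ arguments is $2^{n(n-1)-\Theta(\log^2 n)}$. An estimate of the same
form holds for the number of systems that are determined, among all systems on the same arguments,
by their preferred extensions. Typical systems behave quite differently. For each fixed
$\varepsilon>0$, we show that all but a $2^{-\Omega(\log^2 n)}$ proportion of systems have at most
$n^{1+\varepsilon}$ admissible sets, all of logarithmic size. Consequently, for any bound on length
between $n^{1+\varepsilon}$ and $n(n-1)-C\log^2 n$, where $C$ is a sufficiently large constant, the
least proportion of systems whose encodings exceed the bound is $2^{-\Theta(\log^2 n)}$. The results
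need no complexity-theoretic assumption and hold also for stable, semi-stable, complete and
admissible semantics.
\end{abstract}

{\bf Keywords:} Argument Systems, Preferred Extension, Asymptotic Enumeration, Random Digraphs

\section{Introduction}
The Argument Systems of Dung~\cite{dung} describe a dispute by listing its arguments and saying
which attack which. A semantics then selects the sets of arguments that can be maintained together.
For many purposes only these sets matter, and two systems that select the same sets are
interchangeable. We begin by recalling the standard notions, taken from \cite{dung} and, for
semi-stable extensions, from \cite{ccd}.

\begin{definition}
An {\em argument system} is a pair $\HC=\tuple{\XC,\AC}$, where $\XC$ is a finite set of
{\em arguments} and $\AC$ is a set of ordered pairs of {\em distinct} arguments. If
$\tuple{x,y}\in\AC$ we say that $x$ {\em attacks} $y$. A set attacks $y$ if one of its members does,
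and $y$ attacks a set if it attacks one of its members. A set $S\subseteq\XC$ {\em defends} $x$ if
it attacks every attacker of $x$. The set $S$ is
\begin{enumerate}
\item[a)] {\em conflict-free} if it attacks none of its members;
\item[b)] {\em admissible} if it is conflict-free and defends all of its members;
\item[c)] a {\em complete extension} if it is admissible and contains every argument it defends;
\item[d)] a {\em preferred extension} if it is $\subseteq$-maximal among admissible sets;
\item[e)] a {\em semi-stable extension} if it is admissible and $S\cup\set{y: S\mbox{ attacks }y}$
is $\subseteq$-maximal among the sets so obtained from admissible sets;
\item[f)] a {\em stable extension} if it is conflict-free and attacks every argument outside it.
\end{enumerate}
We write $\PEC(\HC)$ and $\SEC(\HC)$ for the sets of preferred and stable extensions. Throughout,
$\BEC(\HC)$ stands for the family given by any fixed one of the five notions (b)--(f).
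\end{definition}

Each of (c)--(f) implies the notion listed before it. The preferred extensions are also exactly
the maximal complete extensions.

Dunne~\cite{dunne} introduced {\em encoding schemes}, which represent $\PEC(\HC)$ by a binary word
from which membership can be decided. He proved that, unless $\mbox{\sc np}=\mbox{\sc co-np}$, no
scheme combines polynomial length, polynomial time queries and {\sc np} verification of the word.
Two basic representations appear in that paper: a table of all the extensions, which may be
exponentially long, and the adjacency matrix of the system. In discussing counting lower bounds for
formulae, Dunne also considers what would follow if different systems always had different sets of
preferred extensions. This supposition is false, and it suggests a question which comes before any
issue of running time.
\begin{quote}
{\em How much shorter than the adjacency matrix can an encoding of $\PEC(\HC)$ be? Equivalently,
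how many different sets $\PEC(\HC)$ are there on $n$ given arguments?}
\end{quote}

We have not found this question in the literature, although several neighbouring ones are well
understood. Dunne, Dvo\v{r}\'ak, Linsbichler and Woltran~\cite{ddlw} characterised the families
that occur as $\PEC(\HC)$ or $\SEC(\HC)$ when arbitrarily many auxiliary arguments may be used.
Baumann {\em et al.}~\cite{compact,hidden} studied what changes when auxiliary arguments are
forbidden, and showed how conflicts between arguments can be implicit rather than given by attacks.
The largest possible number of extensions of a {\em single} system is determined in
\cite{bs,ddlw,ulbricht}, and Kuhlmann {\em et al.}~\cite{kuhlmann} examine when the extensions under
one semantics determine those under another. Oikarinen and Woltran~\cite{ow} showed that distinct
systems without self-attacks are never {\em strongly} equivalent: they can be told apart by adding
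arguments and attacks to both. Our question concerns how often they can be told apart as they stand.

Two elementary bounds are available. There are $2^{n(n-1)}$ systems. On the other hand, the preferred
extensions of a symmetric system are the maximal independent sets of the underlying
graph~\cite{cdm}, and these determine the graph. The optimal length thus lies between about $n^2/2$
and $n^2$. One might expect the upper bound to be wasteful. Stable extensions are, after reversing
arcs, the kernels of a digraph, and the work of Fernandez de la Vega~\cite{vega} and
Tomescu~\cite{tomescu} shows that almost every digraph has a kernel but has at most $n^{1+o(1)}$ of
them, all of logarithmic size. The stable extensions of a typical system therefore retain only a
vanishing fraction of the information in its matrix.

We show that the matrix is nonetheless almost optimal, and determine the order of its redundancy.
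For each of the five semantics, the number of distinct families $\BEC(\HC)$ on $n$ labelled arguments
is
\[
2^{\,n(n-1)-\Theta(\log^2 n)}.
\]
For the lower bound we prescribe the attacks among just $O(\log n)$ arguments and leave all other
attacks random. It turns out that the extensions then almost always determine the entire system.
For the upper bound we prove that the probability of a random system having more than
$n^{1+\varepsilon}$ admissible sets is $2^{-\Omega(\log^2 n)}$, for each fixed $\varepsilon>0$. This
order of decay is optimal. An estimate of the expected number alone gives only polynomial decay, and
hence a saving of only $O(\log n)$ bits.

Section~2 fixes notation and defines the quantities to be estimated. The results are proved in
Section~3, and Section~4 discusses what remains open.

\section{Definitions}
We use the following conventions.

All systems have argument set $\XC_n=\set{x_1,\ldots,x_n}$. We write $\log$ for $\log_2$ and put
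$\ell=\log n$. Inequalities are asserted for all sufficiently large $n$.

Two distinct arguments are {\em neutral} if neither attacks the other, and {\em opposed} if each
attacks the other.

A {\em random system} is drawn uniformly from the $2^{n(n-1)}$ systems on $\XC_n$. Thus each possible
attack is present independently with probability $1/2$, and a given pair is neutral with probability
$1/4$ and opposed with probability $1/4$.

\begin{definition}[Dunne~\cite{dunne}]
A {\em $\BEC$ encoding scheme} consists of a map $\eta$ from argument systems to binary words and a
deterministic program $P$ which, given $\eta(\HC)$ and $S\subseteq\XC_n$, decides whether
$S\in\BEC(\HC)$. The scheme is {\em extension tractable} if $P$ runs in time polynomial in
$n+|\eta(\HC)|$.
\end{definition}
We present $S$ as an $n$-bit vector, so that $P$ knows $n$. Including $n$ in the word instead would
cost $O(\log n)$ bits and would not affect the results.

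\begin{definition}
A system $\HC$ is {\em $\BEC$-identifiable} if no other system $\HC'$ on $\XC_n$ has
$\BEC(\HC')=\BEC(\HC)$. We denote by $I_{\BEC}(n)$ the number of $\BEC$-identifiable systems on
$\XC_n$, and by $N_{\BEC}(n)$ the number of distinct families $\BEC(\HC)$ as $\HC$ ranges over all
systems on $\XC_n$.
\end{definition}
Clearly $I_{\BEC}(n)\leq N_{\BEC}(n)$. Two schemes will be used.

\subsubsection*{Representation by Rank}
List the distinct families $\BEC(\HC)$ on $\XC_n$ in lexicographic order, and encode $\HC$ by the
position of its family. This takes $\lceil\log N_{\BEC}(n)\rceil$ bits, and $P$ can decode by
regenerating the list. In any scheme distinct families on $\XC_n$ need distinct words. Since fewer than
$2^{b+1}$ words have length at most $b$, every scheme uses at least $\log N_{\BEC}(n)-1$ bits on some
system.

\subsubsection*{Representation by Lists}
Write out each member of $\BEC(\HC)$ as a list of argument indices, with delimiters. This sparse form
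of the table in \cite{dunne} is extension tractable. A family of $M\geq1$ sets, each of size at most
$2\ell$, takes $O(M\ell^2)$ bits.

\medskip
Finally we define the property that will guarantee identifiability.
\begin{definition}
Let $u,v$ be distinct arguments of $\HC$. A set $T\subseteq\XC_n\setminus\set{u,v}$
{\em isolates} $\set{u,v}$ if
\begin{enumerate}
\item[T1.] $T$ is conflict-free;
\item[T2.] every member of $T$ is neutral to both $u$ and $v$;
\item[T3.] every argument outside $T\cup\set{u,v}$ is opposed to some member of $T$.
\end{enumerate}
The system $\HC$ is {\em transparent} if every pair of distinct arguments is isolated by some set.
\end{definition}
Informally, accepting $T$ settles the whole dispute apart from the issue between $u$ and $v$. If these
two are neutral then $T\cup\set{u,v}$ is stable, while if $u$ attacks $v$ then $T\cup\set{u}$ is stable.

\section{Properties of Shortest Encoding Schemes}
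We first show that a transparent system can be recovered from its extensions. The competing system
$\HC'$ below is not assumed to be transparent, so in particular it must be shown that $\HC'$ cannot
replace an attack of $\HC$ by an implicit conflict.

\begin{lemma}\label{lem:ident}
Every transparent system is $\BEC$-identifiable.
\end{lemma}
\begin{proof}
Let $\HC$ be transparent and suppose $\BEC(\HC')=\BEC(\HC)$. Then
\begin{equation}\label{eq:cross}
\SEC(\HC)\subseteq\PEC(\HC')\qquad\mbox{and}\qquad\SEC(\HC')\subseteq\PEC(\HC).
\end{equation}
For stable, semi-stable and preferred semantics this holds because $\SEC\subseteq\BEC\subseteq\PEC$.
For the other two it holds because $\PEC$ consists of the maximal members of $\BEC$. For each pair
$\set{u,v}$ fix a set $T_{uv}$ isolating it in $\HC$. We establish three facts.

(a) {\em A pair that is neutral in $\HC$ is neutral in $\HC'$.} Indeed $T_{uv}\cup\set{u,v}$ is then
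stable in $\HC$, and so is conflict-free in $\HC'$. It follows that all the sets $T_{uv}$ satisfy T1
and T2 in $\HC'$.

(b) {\em If $u$ attacks $v$ in $\HC$, and $u,v$ are not neutral in $\HC'$, then $u$ attacks $v$ in
$\HC'$.} Otherwise, in $\HC'$, the argument $v$ attacks $u$ and is not attacked by
$T_{uv}\cup\set{u}$. But this set is stable in $\HC$, and hence admissible in $\HC'$.

(c) {\em A pair that is opposed in $\HC$ is opposed in $\HC'$.} By (\ref{eq:cross}), both
$T_{uv}\cup\set{u}$ and $T_{uv}\cup\set{v}$ are preferred in $\HC'$. If $u,v$ were neutral in $\HC'$,
the union of these sets would be conflict-free and therefore admissible, contradicting their
maximality. (This is the conflict-sensitivity of preferred extensions used in \cite{ddlw}.) So the
pair is not neutral in $\HC'$, and (b) applies in both directions.

By (c), the sets $T_{uv}$ also satisfy T3 in $\HC'$. Thus $\HC'$ is transparent, and (a) and (b) hold
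with the two systems interchanged. By (a) the systems have the same neutral pairs, and by (b) they
then have the same attacks.
\end{proof}

To make a random system transparent we plant $O(\log n)$ small blocks of mutually opposed arguments,
and try to isolate $\set{u,v}$ by taking one argument from each block. For a given pair, some blocks
will have no suitable member. Using blocks of size $\Theta(\log n)$ would avoid this when $u$ and $v$
lie outside the blocks, but would prescribe $\Theta(\log^4 n)$ attack bits. Instead we keep the blocks
of constant size, and dispose of the unsuitable ones by means of a constant number of further
arguments, chosen separately for each pair.

\begin{theorem}\label{thm:transparent}
There is a constant $C$ such that, for all sufficiently large $n$, at least
$2^{\,n(n-1)-C\ell^2}$ systems on $\XC_n$ are transparent.
\end{theorem}
\begin{proof}
Put
\[
t=32,\qquad K=2^{72},\qquad m=\lceil 20\ln n\rceil .
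\]
Fix $m$ disjoint {\em blocks} of $K$ arguments each. Let $B$ be their union and $Y=\XC_n\setminus B$.
Condition a random system on the event that two arguments of $B$ are opposed if they lie in the same
block and neutral otherwise. This event has probability $2^{-Km(Km-1)}=2^{-O(\ell^2)}$, and the pairs
not contained in $B$ remain independent and uniform. We show that, under this conditioning, any given
pair $\set{u,v}$ fails to be isolated with probability at most $4n^{-3}$. The system is then
transparent with conditional probability at least $1-2/n$, which proves the theorem. Either or both
of $u,v$ may lie in $B$.

\smallskip
{\em Stage 1.} Reveal all pairs that contain $u$ or $v$. Call an argument other than $u,v$ {\em free}
if it is neutral to both. Call a block {\em poor} if it has fewer than $K/32$ free members. A block
containing $u$ or $v$ has no free member and is poor. In the remaining blocks arguments are free
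independently, each with probability at least $1/16$. By Chernoff's bound these blocks are poor
independently, each with probability at most $e^{-K/128}$. If $Z$ of them are poor, then
\[
{\bf E}\,e^{KZ/256}\ \leq\ (1+e^{-K/256})^m\ \leq\ n,
\]
and Markov's inequality gives $\Pr(KZ\geq 1024\ln n)\leq n^{-3}$. Chernoff's bound also shows that $Y$
has fewer than $n/20$ free members with probability $e^{-\Omega(n)}$. Hence, except with probability
$2n^{-3}$,
\begin{enumerate}
\item[i)] the poor blocks contain at most $1024\ln n+2K\leq1025\ln n$ arguments in total;
\item[ii)] there are $q=\lfloor n/(20t)\rfloor$ disjoint sets $W_1,\ldots,W_q$, each consisting of $t$
free arguments of $Y$.
\end{enumerate}
Condition on any outcome of Stage 1 satisfying (i) and (ii), and fix such sets $W_j$.

\smallskip
{\em Stage 2.} Say that $W_j$ is {\em successful} if
\begin{enumerate}
\item[a)] $W_j$ is conflict-free;
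\item[b)] every argument of a poor block, other than $u$ and $v$, is opposed to some member of $W_j$;
\item[c)] every block that is not poor has a free member which is neutral to all of $W_j$.
\end{enumerate}
These three events depend on disjoint sets of unrevealed pairs, each pair lying either inside $W_j$ or
between $W_j$ and $B$. They are therefore independent, and so are the events for different $j$.

Event (a) has probability $2^{-t(t-1)}$. Using $1-z\geq e^{-2z}$ for $0\leq z\leq1/2$, together with
$(3/4)^{32}<1.01\cdot10^{-4}$, we see that (b) has probability at least
\[
\bigl(1-(3/4)^t\bigr)^{1025\ln n}\ \geq\ n^{-1/4}.
\]
A given block that is not poor violates (c) with probability at most $(1-4^{-t})^{K/32}\leq e^{-8}$,
independently of the other blocks. So (c) has probability at least $(1-e^{-8})^m\geq n^{-1/4}$. The
probability that no $W_j$ is successful is thus at most
\[
\exp\bigl(-q\,2^{-t(t-1)}n^{-1/2}\bigr)\ \leq\ n^{-3}.
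\]

\smallskip
{\em Stage 3.} For each successful $W_j$, form $T_j$ by adding to $W_j$ one argument from every block
that is not poor, namely the one of least index that satisfies (c). Then $T_j$ satisfies T1 and T2. It
satisfies T3 for the arguments of $B$: those in poor blocks are covered by (b), and those in any other
block are opposed to the argument chosen from it. By (i),
\[
|T_j\cap B|\ \geq\ m-1025(\ln n)/K\ \geq\ 19\ln n.
\]
Now fix $j$ and $y\in Y\setminus(W_j\cup\set{u,v})$. Whether $W_j$ is successful, and if so the set
$T_j$, depend only on Stage 1 and on the pairs inside $W_j$ or between $W_j$ and $B$. None of these
pairs joins $y$ to an argument of $B\setminus\set{u,v}$. Hence the probability that $W_j$ is successful
and $y$ is opposed to no member of $T_j$ is at most $(3/4)^{19\ln n}\leq n^{-5}$. Summing over $j$ and
$y$, we find that except with probability $n^{-3}$ every successful $W_j$ yields a set $T_j$ isolating
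$\set{u,v}$.

The failure probabilities of the three stages add up to at most $4n^{-3}$, as required.
\end{proof}

We turn to the opposite bound. The first moment calculation underlying it is that for kernels of
random digraphs~\cite{vega,tomescu}. To obtain a superpolynomially small tail we use two further
ideas that are familiar elsewhere: counting sequences of nearly disjoint objects, as in Erd\H{o}s and
Tetali~\cite{et}, and showing that large independent sets are unlikely to have overlaps of intermediate
size, as in Gamarnik and Sudan~\cite{gs}. No result from these papers is assumed.

\begin{theorem}\label{thm:tail}
For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all sufficiently large
$n$. With probability at least $1-2^{-\gamma\ell^2}$, a random system has at most $n^{1+\varepsilon}$
admissible sets, each of size at most $2\ell$.
\end{theorem}
\begin{proof}
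Choose $\delta\in(0,1/20)$ so small that, with $\beta=3\delta\log(1/\delta)+2\delta$,
\[
\beta+12\delta\ <\ \min\set{\varepsilon,1/2}.
\]
Call an event {\em negligible} if it has probability $2^{-\Omega(\ell^2)}$, where the implied constant
may depend on $\delta$. Call a set $S$ {\em medium} if $(1-\delta)\ell\leq|S|\leq(1+\delta)\ell$. Say
that an argument $w\notin S$ {\em refutes} $S$ if $w$ attacks $S$ and $S$ does not attack $w$. For
$|S|=k$ this has probability $2^{-k}(1-2^{-k})$. A set is admissible exactly when it is conflict-free
and no argument refutes it.

\smallskip
{\em Step 1. Except on a negligible event, every non-empty admissible set is medium.}
The expected number of conflict-free sets of size $k$ is at most
\begin{equation}\label{eq:cf}
n^k2^{-k(k-1)}\ =\ 2^{k(\ell-k+1)}.
\end{equation}
Taking $k=\lfloor(1+\delta)\ell\rfloor+1$ shows that the existence of a conflict-free set of size
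greater than $(1+\delta)\ell$ is negligible. A given set of size $k$, where $1\leq k<(1-\delta)\ell$, is
unrefuted with probability at most $\exp(-(n-k)2^{-k-1})\leq\exp(-n^{\delta}/4)$, and there are at most
$n^{\ell}$ such sets. This proves the claim.

\smallskip
Say that two medium sets are {\em close} if they have more than $(1-2\delta)\ell$ common members. Every
medium set is close to itself.

\smallskip
{\em Step 2. Except on a negligible event, each conflict-free medium set is close to at most
$n^{\beta+6\delta}$ conflict-free medium sets.}
A {\em core} of a medium set $S$ is a subset of size greater than $(1-2\delta)\ell$. A core omits at
most $3\delta\ell$ members of $S$, so the number of cores is at most
\[
\sum_{i\leq3\delta\ell}\binom{|S|}{i}\ \leq\ \delta^{-3\delta\ell}(1+\delta)^{|S|}\ \leq\ n^{\beta}.
\]
Let $R(S)$ be the set of arguments outside $S$ that are neutral to every member of some core of $S$.
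Each argument outside $S$ belongs to $R(S)$ with probability at most
$n^{\beta}4^{-(1-2\delta)\ell}\leq n^{-3/2}$. These events are independent of each other and of the
attacks inside $S$. Put $d=\lceil6\delta\ell\rceil$. There are at most $\ell$ medium sizes $k$, and for
each of them (\ref{eq:cf}) is at most $2^{2\delta\ell^2}$. So the probability that some conflict-free
medium $S$ has $|R(S)|\geq d$ is at most
\[
\ell\,2^{2\delta\ell^2}\,n^{d}\,n^{-3d/2}\ \leq\ \ell\,2^{-\delta\ell^2}.
\]
A conflict-free set close to $S$ is the union of a core of $S$ and a subset of $R(S)$. If $|R(S)|<d$
there are at most $n^{\beta}2^{d-1}\leq n^{\beta+6\delta}$ such unions.

\smallskip
For a sequence $(S_1,\ldots,S_r)$ of medium sets, write
\[
k_i=|S_i|,\qquad j_i=|S_i\cap(S_1\cup\cdots\cup S_{i-1})|.
\]
The sequence is {\em loose} if $j_i\leq(1-2\delta)\ell$ for all $i$. Its {\em overlap} is
$j_1+\cdots+j_r$.

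\smallskip
{\em Step 3. For $1\leq r\leq\ell$ and $J\geq0$, the expected number of loose sequences of $r$ admissible
sets with overlap at least $J$ is at most $n^{(1+5\delta)r-\delta J}$.}
Fix a loose sequence and let $U$ be its union, so that $|U|\leq2\ell^2$. For $h<i$ we have
$|S_i\setminus S_h|\geq k_i-j_i\geq\delta\ell$. An argument $w\notin U$ that refutes both $S_h$ and $S_i$
is attacked by neither, which has probability $2^{-|S_h\cup S_i|}\leq2^{-k_h}n^{-\delta}$. By
Bonferroni's inequality, $w$ refutes at least one of the sets with probability at least
\[
\sum_{h=1}^{r}2^{-k_h}\bigl(1-2^{-k_h}-\ell n^{-\delta}\bigr)\ =\ (1-o(1))\sum_{h=1}^{r}2^{-k_h},
\]
uniformly over the sequences considered. These events are independent for the $(1-o(1))n$ arguments
$w\notin U$, and are independent of the attacks inside $U$.

For $S_i$ to be conflict-free, attacks must be absent on the $k_i(k_i-1)-j_i(j_i-1)$ ordered pairs of
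$S_i$ that are not contained in $S_1\cup\cdots\cup S_{i-1}$. These sets of pairs are disjoint for
different $i$. Writing $z_i=n2^{-k_i}$, we conclude that all the $S_i$ are admissible with probability
at most
\[
\prod_{i=1}^{r}2^{-k_i(k_i-1)+j_i(j_i-1)}\,e^{-(1-\delta)z_i}.
\]

Now fix all the numbers $k_i$ and $j_i$. Given the earlier sets, the number of choices for $S_i$ is at most
\[
(2\ell^2)^{j_i}\,\frac{n^{k_i-j_i}}{(k_i-j_i)!}\ \leq\ (4\ell^3)^{j_i}\,\frac{n^{k_i-j_i}}{k_i!}.
\]
The expected number of loose sequences of admissible sets with these parameters is therefore at most
\[
\prod_{i=1}^{r}\left(\frac{4\ell^3\,2^{j_i-1}}{n}\right)^{j_i}\cdot
\frac{(2z_i)^{k_i}\,e^{-(1-\delta)z_i}}{k_i!}.
\]
As $2^{j_i}\leq n^{1-2\delta}$, the first factor is at most $n^{-\delta j_i}$. Applying $y^k/k!\leq e^y$
with $y=(1-\delta)z_i$, the second is at most
\[
\left(\frac{2}{1-\delta}\right)^{k_i}\ \leq\ 2^{(1+2\delta)(1+\delta)\ell}\ \leq\ n^{1+4\delta}.
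\]
Summing over the at most $\ell^{2r}\leq n^{\delta r}$ choices of parameters with $\sum_i j_i\geq J$ proves
the claim.

\smallskip
{\em Step 4. Counting the admissible sets.}
Put $r_0=\lfloor\delta\ell/8\rfloor$. By Step 3 and Markov's inequality, the following hold except on a
negligible event.
\begin{enumerate}
\item[i)] No loose sequence of at most $r_0$ admissible sets has overlap $\ell/3$ or more. This fails
with probability at most $r_0\,n^{2r_0-\delta\ell/3}\leq r_0\,2^{-\delta\ell^2/12}$.
\item[ii)] There are at most $n^{(1+6\delta)r_0}$ loose sequences of $r_0$ admissible sets. This fails
with probability at most $n^{-\delta r_0}$.
\end{enumerate}
Consider a system satisfying (i), (ii) and the conclusions of Steps 1 and 2. Let $\FC$ be a maximal
family of non-empty admissible sets no two of which are close. Any two distinct members of $\FC$ form a
loose sequence, so by (i) they share fewer than $\ell/3$ arguments.

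We claim that every sequence $(S_1,\ldots,S_{r_0})$ of distinct members of $\FC$ is loose. If not, let
$i$ be least with $j_i>(1-2\delta)\ell$, and let $h<i$ be least with
\[
|S_i\cap(S_1\cup\cdots\cup S_h)|\ \geq\ \ell/3.
\]
Since $|S_i\cap S_h|<\ell/3$, the left-hand side is less than $2\ell/3\leq(1-2\delta)\ell$. Thus
$(S_1,\ldots,S_h,S_i)$ is loose and has overlap at least $\ell/3$, contradicting (i).

If $|\FC|\geq r_0$, the claim and (ii) give $(|\FC|-r_0)^{r_0}\leq n^{(1+6\delta)r_0}$. In any case,
therefore, $|\FC|\leq n^{1+6\delta}+r_0$. By maximality, each non-empty admissible set is close to a
member of $\FC$. Step 2 now bounds the number of admissible sets by
\[
1+(n^{1+6\delta}+r_0)\,n^{\beta+6\delta}\ \leq\ n^{1+\varepsilon}.
\]
The bound on their sizes comes from Step 1.
\end{proof}

The order $\ell^2$ in the exponent is optimal, even if $n^{1+\varepsilon}$ is replaced by $n^a$ for any
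fixed $a>0$. To see this, fix $g=\lfloor a\ell\rfloor+1$ disjoint pairs of arguments and a set $T$ of
$\lceil2\ell\rceil$ further arguments. With probability $2^{-O(\ell^2)}$, each of the pairs is opposed and
there are no other attacks among these arguments. Independently, with probability at least $1-1/n$, the
set $T$ attacks all remaining arguments. Adding to $T$ one member of each pair then gives $2^g>n^a$
stable extensions.

We can now answer the question posed in the Introduction.

\begin{theorem}\label{thm:main}
There are constants $C>c>0$ such that, for each of the five semantics $\BEC$ and all sufficiently large
$n$,
\[
2^{\,n(n-1)-C\log^2 n}\ \leq\ I_{\BEC}(n)\ \leq\ N_{\BEC}(n)\ \leq\ 2^{\,n(n-1)-c\log^2 n}.
\]
Hence the least possible value of $\max_{\HC}|\eta(\HC)|$, over all $\BEC$ encoding schemes and with $\HC$
ranging over the systems on $\XC_n$, is $n(n-1)-\Theta(\log^2 n)$.
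\end{theorem}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:ident} and Theorem~\ref{thm:transparent}. For the last,
apply Theorem~\ref{thm:tail} with $\varepsilon=1/2$. Every member of $\BEC(\HC)$ is admissible. So if
$\HC$ satisfies the conclusion of that theorem, then $\BEC(\HC)$ has a list representation of
$O(n^{3/2}\ell^2)$ bits. There are at most $2^{n(n-1)-\gamma\ell^2}$ other systems, and each contributes at
most one family. Thus
\[
N_{\BEC}(n)\ \leq\ 2^{O(n^{3/2}\ell^2)}+2^{\,n(n-1)-\gamma\ell^2}\ \leq\ 2^{\,n(n-1)-\gamma\ell^2/2}.
\]
The statement about schemes follows from the discussion of representation by rank in Section~2.
\end{proof}

In particular, almost no system is identifiable. Yet the identifiable systems alone are numerous enough
to force every scheme to within $O(\log^2 n)$ bits of the adjacency matrix. The next corollary shows
that, over almost the whole range of lengths, extra space changes only the constant in the exponent of
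the proportion of systems that do not fit.

\begin{corollary}\label{cor:plateau}
Fix $\varepsilon>0$ and let $C$ be as in Theorem~\ref{thm:main}. There is $\gamma>0$ such that the following
hold whenever $n$ is sufficiently large and
\[
n^{1+\varepsilon}\ \leq\ b\ \leq\ n(n-1)-C\ell^2-2.
\]
\begin{enumerate}
\item[a)] The list representation, which is extension tractable, uses more than $b$ bits on at most a
$2^{-\gamma\ell^2}$ proportion of the systems on $\XC_n$.
\item[b)] Every $\BEC$ encoding scheme uses more than $b$ bits on at least a $2^{-C\ell^2-1}$ proportion of
them.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:tail} with $\varepsilon/2$ in place of $\varepsilon$. For (b), there are at
least $2^{n(n-1)-C\ell^2}$ identifiable systems and they receive distinct words. Fewer than $2^{b+1}$ of
them, which is at most half of this lower bound, can receive words of length at most $b$.
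\end{proof}

We have followed \cite{dunne} in excluding self-attacks. For preferred and stable semantics the count
does not depend on this convention.

\begin{corollary}
If self-attacks are permitted, the numbers of distinct families $\PEC(\HC)$ and $\SEC(\HC)$ on $\XC_n$ are
still $2^{n(n-1)-\Theta(\log^2 n)}$.
\end{corollary}
\begin{proof}
Only the upper bound needs proof. We use an observation from \cite{ow}. Suppose that $x$ attacks itself
and is opposed to $y\neq x$. No conflict-free set contains $x$, and every set containing $y$ attacks $x$.
Deleting the attack of $x$ on $y$ therefore changes neither the admissible sets nor the stable
extensions. So we need only count systems in which no self-attacking argument belongs to an opposed pair.
If there are $s$ self-attacking arguments, at least $s(n-1)/2$ pairs are thereby restricted to three of
their four states. Systems with $s\geq1$ thus contribute at most
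\[
2^{n(n-1)}\sum_{s=1}^{n}\binom{n}{s}\left(\frac34\right)^{s(n-1)/2}\ =\ 2^{\,n(n-1)-\Omega(n)}
\]
further families.
\end{proof}

\section{Conclusions}
We have determined, up to a constant factor, the number of bits that are saved in the worst case by
recording the extensions of an argument system instead of its attacks. The supposition considered in
\cite{dunne}, that a system is determined by its preferred extensions, fails for almost every system.
As an estimate of the number of bits required, however, it is in error by only $\Theta(\log^2 n)$. For
stable semantics the adjacency matrix already supports polynomial time queries and verification, so these
features cost at most $O(\log^2 n)$ bits above the optimal worst-case length.

The results are asymptotic, and the constants are far apart. Our proof of Theorem~\ref{thm:transparent}
gives $C=2^{152}$, which we have not tried to reduce, and so says nothing about systems of practical
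size.

\begin{problem}
Does $\bigl(n(n-1)-\log N_{\PEC}(n)\bigr)/\log^2 n$ tend to a limit? If so, is the limit the same for
$N_{\SEC}(n)$ and for $I_{\PEC}(n)$?
\end{problem}

The scheme we used to attain the optimal length decodes by exhaustive search. For preferred semantics the
theorem of \cite{dunne} is an obstacle to making it efficient, but there is no such obstacle for stable
semantics.

\begin{problem}
Is there an extension tractable $\SEC$ encoding scheme of worst-case length $n(n-1)-\Omega(\log^2 n)$ in
which $\eta$ is computable in polynomial time?
\end{problem}

\end{document}
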